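# Minimax Rates and Resonance in Top-K Sparse Softmax Gating Mixture of Student-t Experts

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing theory for the top-K sparse softmax gating mixture of experts suggests that Student-t noise removes the slow parameter estimation rates caused by Gaussian noise. We study how much can be gained uniformly over the model when every expert has its own location, scale and degrees of freedom. If the degrees of freedom are known, or range over an interval of length less than two, the minimax rate in the Wasserstein loss is $n^{-1/(4K-2)}$. If the length is at least two and less than four, it is $n^{-1/(8K-8)}$. Both rates are sharp up to logarithmic factors, are attained by maximum likelihood, and require no separation between experts. The jump comes from a resonance between degrees of freedom that differ by an even integer. Longer intervals are strictly harder: on $[1,K^2]$, no estimator converges faster than $n^{-(1+o(1))\log K/K^2}$ as $K$ grows. The Student-t family is not strongly identifiable, so our upper bounds replace moment comparison by interpolation with solutions of an elliptic equation.

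## 1 Introduction

A mixture of experts (MoE) combines several regression models through input-dependent weights (Jacobs et al., 1991). Its top-K sparse version evaluates only $K$ of them on each input (Shazeer et al., 2017). Nguyen, Akbarian, Yan and Ho (2024) analyzed maximum likelihood in this model. For over-specified Gaussian experts, they obtained rates that deteriorate with the number of redundant experts. Their Theorem 6 improves these rates to $n^{-1/4}$ for strongly identifiable noise, and their Example 1 lists the Student-t family as such a noise. These statements concern a fixed true model. We ask what Student-t experts can deliver uniformly, including when the degrees of freedom are estimated, as is usual in practice (Peel and McLachlan, 2000; Chamroukhi, 2016).

Uniform rates are understood for strongly identifiable kernels. Heinrich and Kahn (2018) found the rate $n^{-1/(4K-2)}$ for $K$ components. Wu and Yang (2020) obtained it for Gaussian locations by polynomial interpolation. Wei et al. (2023) and Le et al. (2026) treated vector parameters, and the latter covered the Student-t *location* family.

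Less is known for weakly identifiable kernels with component-specific scales. For Gaussians, there are results for two components (Hardt and Price, 2015), separation-dependent rates (arXiv:2612.46005), and the pointwise exponent (Zhang and Zhang, 2026). Both Zhang and Zhang (2026) and Nguyen and Wei (2026) record the uniform Gaussian rate as open. We know of no earlier sharp uniform rate for location-scale Student-t mixtures, even without covariates.

**Problem setup.** For $\mu\in\mathbb R$ and $s,\nu>0$, let
$$f(y|\mu,s,\nu)=\frac{\Gamma((\nu+1)/2)}{\sqrt\pi\,\Gamma(\nu/2)}\cdot\frac{s^{\nu}}{\{(y-\mu)^2+s^2\}^{(\nu+1)/2}}.$$
Thus $s$ is $\sqrt\nu$ times the customary scale. We observe i.i.d. pairs $(X_1,Y_1),\dots,(X_n,Y_n)\in\mathbb R^d\times\mathbb R$ with conditional density
$$g_G(y|x)=\sum_{i\in S(x)}\pi_i(x)f(y|a_i^\top x+b_i,s_i,\nu_i),\qquad \pi_i(x)=\frac{\exp(\beta_{1i}^\top x+\beta_{0i})}{\sum_{j\in S(x)}\exp(\beta_{1j}^\top x+\beta_{0j})}.$$
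Here $G$ collects the parameters. The set $S(x)$ indexes the $K'$ largest scores $\beta_{1i}^\top x$, with ties broken by index, and $\pi_i(x)=0$ outside it.

Fix $2\le K\le k$. Let $\mathcal O$ be the class of these models with at most $k$ experts and any $K'\le K$. It covers both exact-specified and over-specified fitting. The maximum likelihood estimator (MLE) $\widehat G_n$ is any element of $\mathcal O$ whose log-likelihood is within one of the supremum.

**Universal assumptions.**

**(U.1) Inputs:** $X$ has a bounded density with bounded support.

**(U.2) Parameters:** $\|\beta_{1i}\|,\|a_i\|,|b_i|\le B$ for some $B>0$, and $s_i\in[s_-,s_+]$ with $0<s_-<s_+$. The $\nu_i$ belong to a nonempty compact set $I\subset(0,\infty)$.

**(U.3) Weights:** The biases $\beta_{0i}\in\mathbb R$ are unrestricted.

Nguyen et al. (2024) bound the biases as well. Our upper bounds also hold in that smaller class, and Section 3 says which lower bounds do.

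**Challenge discussion.** Direct differentiation gives two identities:
$$\partial_\mu^2f+\partial_s^2f+\frac{1-\nu}{s}\,\partial_sf=0,\tag{1}$$
$$s\,\partial_sf(y|\mu,s,\nu)=\nu\{f(y|\mu,s,\nu)-f(y|\mu,s,\nu+2)\}.\tag{2}$$
Equation (1) is classical in potential theory (Weinstein, 1953; Caffarelli and Silvestre, 2007); see also Chen et al. (2020) on the $t$ kernel in homogeneity testing. It shows that the family is not strongly identifiable, contrary to Example 1 of Nguyen et al. (2024) and to Ho and Nguyen (2015). The general uniform theory therefore does not apply.

Equation (2) lets an expert imitate a derivative of another expert that is far away in the parameter space. To measure this effect, define the *resonance order*
$$L:=\max\{e\in\mathbb Z_{\ge0}:\ I\text{ contains two points at distance }2e\}.$$
For an interval of length $|I|$, we have $L=\lfloor |I|/2\rfloor$.

**Contributions.** Our results fall into two parts, summarized in Table 1.

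**1. Non-resonant settings:** When $L=0$, the minimax rate is $n^{-1/(4K-2)}$. Equation (1) thus costs nothing compared with the strongly identifiable case.

**2. Resonant settings:** When $L=1$, the minimax rate is $n^{-1/(8K-8)}$. For longer intervals we prove strictly slower lower bounds and a polynomial upper bound. These do not match.

**Table 1:** The exponent $r$ in the minimax rate $n^{-1/(2r)}$, up to logarithmic factors.

| Interval of degrees of freedom | Lower bound on $r$ | Upper bound on $r$ |
|---|---|---|
| Length in $[0,2)$ | $2K-1$ | $2K-1$ |
| Length in $[2,4)$ | $4K-4$ | $4K-4$ |
| Length at least $4$ | $4K-3$ | $(L+1)(2K-1)$ |
| Contains $[1,K^2]$ | $(1-o(1))K^2/(2\log K)$ | $(L+1)(2K-1)$ |

**High-level proof ideas.** As in Wu and Yang (2020), we bound the Wasserstein distance by interpolating a Lipschitz function at the atoms. Here the interpolant must solve an equation equivalent to (1). We build it from a cutoff and a $\bar\partial$-correction, using the device behind the similarity principle of Bers and Vekua (Vekua, 1962). Krull's intersection theorem then shows that the density controls every such interpolant.

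Under resonance, equation (2) makes some atoms count as multiple interpolation nodes. Quadrature rules with derivative nodes show that this loss is real.

**Organization.** Sections 2 and 3 treat the non-resonant and resonant settings. Section 4 gives practical implications and Section 5 concludes. Proofs and an extension to vector responses are in the appendices.

**Notations.** We write $V$, $h$ and $W_1$ for the total variation, Hellinger and Wasserstein distances. The imaginary unit is $\mathrm i$, and $(p)_e=p(p+1)\cdots(p+e-1)$. Constants in the theorems may depend on $k$, $K$, $d$ and the quantities in (U.1)–(U.2), but not on $n$ or the true parameters.

## 2 Non-resonant Settings

We begin with density estimation, where resonance plays no role.

**Theorem 1 (Density estimation rate).** *For every $L$, there is a constant $C$ such that*
$$\sup_{G\in\mathcal O}\mathbb P_G\Big(\mathbb E_X\big[h^2(g_{\widehat G_n}(\cdot|X),g_G(\cdot|X))\big]>C\log(n)/n\Big)\le C/n.$$

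The proof, in Appendix A, is a routine entropy calculation that allows the routing boundaries to move. Nguyen et al. (2026) obtain a top-K density rate by counting routing patterns.

**Wasserstein metric.** An expert that is never selected cannot be estimated, so a uniform loss must weight experts by their use. Define
$$G^x=\sum_i\pi_i(x)\delta_{(a_i^\top x+b_i,s_i,\nu_i)},\qquad \mathcal W(G,G')=\mathbb E_X[W_1(G^X,G'^X)].$$
The minimax risk and the worst-case risk of the MLE are
$$\mathcal R_n=\inf_{\widetilde G_n}\sup_{G\in\mathcal O}\mathbb E_G\mathcal W(\widetilde G_n,G),\qquad \widehat{\mathcal R}_n=\sup_{G\in\mathcal O}\mathbb E_G\mathcal W(\widehat G_n,G).$$

For a mixing measure $H$, put $f_H=\int f(\cdot|\theta)\,dH(\theta)$. We say that the *inverse bound of order $r$* holds if, for every compact $\Theta\subset\mathbb R\times(0,\infty)\times I$, there is $c>0$ such that
$$V(f_H,f_{H'})\ge c\,W_1(H,H')^r\tag{3}$$
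for all probability measures $H,H'$ on $\Theta$ with at most $K$ atoms each.

Apply (3) at each input. Since $V\le\sqrt2h$ and $\mathcal W$ is bounded, Jensen's inequality and Theorem 1 give
$$\widehat{\mathcal R}_n\lesssim(\log(n)/n)^{1/(2r)}.\tag{4}$$

**Theorem 2 (Parameter estimation rate).** *If $L=0$, the inverse bound of order $2K-1$ holds, and*
$$n^{-1/(4K-2)}\lesssim\mathcal R_n\le\widehat{\mathcal R}_n\lesssim(\log(n)/n)^{1/(4K-2)}.$$

The upper bound is proved in Appendix B.2. The lower bound is the usual moment matching argument, given in Appendix C.1. The theorem covers every known value of $\nu$, including the Cauchy case.

## 3 Resonant Settings

We now let $I$ contain values that differ by a positive even integer.

**Theorem 3 (Parameter estimation rate).** *If $L=1$, the inverse bound of order $4K-4$ holds, and*
$$n^{-1/(8K-8)}\lesssim\mathcal R_n\le\widehat{\mathcal R}_n\lesssim(\log(n)/n)^{1/(8K-8)}.$$

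The proof is in Appendices B.3 and C.1. The next result shows that Theorem 3 extends to no interval of length four or more.

**Theorem 4 (Higher resonance).**

*(a) For every $L$, the inverse bound and (4) hold with $r=(L+1)(2K-1)$.*

*(b) If $I$ contains $\nu$, $\nu+2$ and $\nu+4$ for some $\nu$, then $\mathcal R_n\gtrsim n^{-1/(8K-6)}$.*

*(c) If $K\ge4$ and $I\supset[1,K^2]$, then $\mathcal R_n\gtrsim n^{-1/(2r)}$ with*
$$r=\lceil K/2\rceil\,\lfloor K/(2+\log K)\rfloor.$$

The three parts are proved in Appendices B.2, C.1 and C.2. We add three remarks.

**(i)** All the results hold for ordinary Student-t mixtures with at most $K$ components. When $k\ge2K$, the lower bounds also hold with a known sparse routing rule that depends on the input.

**(ii)** The lower bounds in Theorems 2 and 4(c) use weights bounded away from zero. They persist when the biases lie in a sufficiently large fixed interval. Those in Theorems 3 and 4(b) use vanishing weights, and hence use (U.3).

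**(iii)** The transition is arithmetic. The set $I=\{3,5\}$ has rate $n^{-1/(8K-8)}$, whereas $\{3,4\}$ and $\{3,6\}$ both have rate $n^{-1/(4K-2)}$.

## 4 Practical Implications

**1. Heavy tails do not give a uniform $n^{-1/4}$ rate:** Even with known degrees of freedom, the best uniform rate for top-2 routing is $n^{-1/6}$.

**2. Sparsity determines the exponent:** In Theorems 2 and 3, the pool size $k$ affects only the constants.

**3. Learning the tails has a price:** For top-2 routing, widening the range of $\nu$ from $[3,4]$ to $[3,5]$ raises the worst-case sample size for accuracy $\rho$ from $\rho^{-6}$ to $\rho^{-8}$, up to logarithms. On wide ranges the exponent is superlinear in $K$.

## 5 Conclusion and Future Directions

We have found the minimax exponent of the top-K Student-t MoE for resonance orders zero and one, and shown that wider ranges are strictly harder. We have not determined the exponent for $L\ge2$. For $I=[1,K^2]$, our bounds place it between constant multiples of $K^2/\log K$ and $K^3$. The exact resonant exponent with bounded biases also remains open.

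## A Proof of the Density Estimation Rate

We use Theorem 1 of Wong and Shen (1995). Let $H_B$ be the Hellinger bracketing entropy of a class of densities. There are universal constants $c_1,\dots,c_4>0$ with the following property. If
$$\int_{\varepsilon^2/2^8}^{\sqrt2\varepsilon}H_B^{1/2}(u/c_3)\,du\le c_4\sqrt n\,\varepsilon^2,$$
then, with probability at least $1-4e^{-c_2n\varepsilon^2}$, every $g$ in the class with $\|\sqrt g-\sqrt{g_0}\|_2\ge\varepsilon$ has likelihood ratio at most $e^{-c_1n\varepsilon^2}$ against the true density $g_0$.

Taking $\varepsilon=C\sqrt{\log(n)/n}$, it suffices to cover the joint densities by $\eta^{-C}$ brackets of $L^1$ width $O(\eta)$. We may fix the pool size and $K'$, since they take finitely many values.

The Student densities and their parameter gradients share the integrable envelope $\Psi(y)=C(1+|y|)^{-1-\min I/2}$. For each possible active set $S$, normalize $(e^{\beta_{0i}})_{i\in S}$ to lie in the simplex. The softmax denominator is then bounded below. The density with active set $S$ is therefore $C\Psi$-Lipschitz in a bounded finite-dimensional parameter. Round this parameter to an $\eta$-net, separately for each $S$.

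The active set depends only on the signs of $u_{ij}^\top x$, where $u_{ij}$ is the direction of $\beta_{1i}-\beta_{1j}$, or zero if the slopes agree. Round each nonzero $u_{ij}$ to an $\eta$-net of the sphere. The signs are unchanged outside slabs that are determined by the net points and have total probability $O(\eta)$ by (U.1).

Use the bracket $[0,\Psi]$ on the slabs. Elsewhere use $[(\bar g-C\eta\Psi)_+,\bar g+C\eta\Psi]$, where $\bar g$ is the rounded density. These brackets have the required number and width. ∎

## B Proofs of the Inverse Bounds

Write $z=\mu+\mathrm is$, $p=(\nu+1)/2$, $\theta=(z,p)$ and $\kappa_\theta(y)=|y-z|^{-2p}$. Then $f(\cdot|\theta)$ is $\kappa_\theta$ times a smooth positive function of $\theta$. As a function of its parameters, $\kappa$ solves
$$U_{\mu\mu}+U_{ss}+\frac{2p}{s}U_s=0.\tag{5}$$
Moreover,
$$\kappa_{(z,p+e)}=\mathcal D_e\kappa_{(z,p)},\qquad \mathcal D_e:=\frac{(-1)^e}{(p)_e}\Big(\frac1{2s}\partial_s\Big)^e.\tag{6}$$

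For a real signed measure $\lambda=\sum_{i=1}^Nc_i\delta_{\theta_i}$ with distinct atoms, put
$$F_\lambda=\sum_ic_i\kappa_{\theta_i},\qquad \|\lambda\|=\sup\Big\{\sum_ic_ig(\theta_i):|g|\le1,\ \mathrm{Lip}(g)\le1\Big\}.$$
Multiplying $H-H'$ by the smooth factor above gives a measure $\lambda$ with $F_\lambda=f_H-f_{H'}$. By Kantorovich duality, $W_1(H,H')\lesssim\|\lambda\|$.

If (3) fails, there are therefore sequences $\lambda=\lambda_n$ and $\varepsilon=\varepsilon_n\in(0,1]$ with
$$\|F_\lambda\|_{L^1}\le\varepsilon=o(\|\lambda\|^r).\tag{7}$$
The weights are bounded, and at most $K$ have each sign. Passing to a subsequence, $N$ and the signs are fixed and every atom converges. We suppress $n$, take it large, and pass to further subsequences freely. Constants in this appendix may depend on the sequence, but not on $n$ or $g$.

Group two indices together when their limiting $z$ agree and their limiting $p$ differ by an integer. Call each group $\mathcal T$ a *tower*. Its *base* $(z_0,p_0)$ is its limit point with the smallest $p$. Each $i\in\mathcal T$ has a *level* $e_i\in\{0,\dots,L\}$ such that $\bar p_i:=p_i-e_i\to p_0$. Set
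$$m(\mathcal T)=\sum_{i\in\mathcal T}(e_i+1),\qquad\lambda_{\mathcal T}=\sum_{i\in\mathcal T}c_i\delta_{\theta_i}.$$

**Proposition 1.** *Let $\lambda$ be a sequence with bounded weights and convergent atoms, such that $\|F_\lambda\|_{L^1}\lesssim\varepsilon$ with $\varepsilon\in(0,1]$. For each tower $\mathcal T$ and integer $m\ge\max\{3,m(\mathcal T)\}$, along a subsequence,*
$$\|\lambda_{\mathcal T}\|\lesssim\varepsilon^{1/(m-1)}.$$

### B.1 Test Functions

Fix a tower. For a real number $\gamma$, define the *nodes* $\zeta_i=z_i+\gamma(\bar p_i-p_0)$, which converge to $z_0$. We can choose $\gamma$ so that
$$|\zeta_i-\zeta_j|\asymp|z_i-z_j|+|\bar p_i-\bar p_j|,\qquad i,j\in\mathcal T.\tag{8}$$
Indeed, along a subsequence each difference $(z_i-z_j,\bar p_i-\bar p_j)$ is either zero or has a limiting direction. Each limiting direction excludes at most one $\gamma$. This shear changes only $\mu$, so it preserves (5) and commutes with $\mathcal D_e$.

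Let $D$ be a disc centered at $z_0$, of radius $R_0$, with closure in the upper half-plane. Write $\zeta=\mu+\mathrm is$ on $D$. For power series $U=\sum_{j\ge0}U_j(\zeta)(p-p_0)^j$, define
$$\|U\|_1=\sum_j\|U_j\|_{L^1(D)},\qquad\|U\|_\infty=\sum_j\|U_j\|_{L^\infty(D)}.$$
Conjugation acts on the coefficients. Multiplication by a series of finite $\|\cdot\|_\infty$ norm, such as $s^{\pm p}$, is bounded in both norms. Put $A=\mathrm ip/(2s)$, and fix $R_0$ so small that $8R_0\|A\|_\infty\le1$.

Let $\mathcal S$ be the Banach space of real series with $\|U\|_1<\infty$ that solve (5) in distributions for $|p-p_0|<1$. Such a series also solves (5) for complex $p$, and it is holomorphic in $p$. It therefore solves the elliptic equation obtained by adding the Laplacian in $p$ to (5). By analytic elliptic regularity, $U$ is jointly real analytic, and its derivatives on compact subsets are bounded by multiples of $\|U\|_1$.

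Define
$$\langle\lambda,U\rangle=\sum_{i\in\mathcal T}c_i(\mathcal D_{e_i}U)(\zeta_i,\bar p_i).$$

**Lemma 1.** *Uniformly over $U\in\mathcal S$, we have $|\langle\lambda,U\rangle|\lesssim\varepsilon\|U\|_1$.*

*Proof.* **Step 1 - Linear independence.** Consider the functions $\partial_\mu^{\alpha_1}\partial_s^{\alpha_2}\partial_p^{\alpha_3}\kappa_\theta$, where $\alpha_2\in\{0,1\}$ and $\theta$ ranges over the bases of all towers. We claim that they are linearly independent over $\mathbb R$.

Take a finite nontrivial relation, and a point $z$ occurring in it. Continue the relation analytically in $y$ along a path in the upper half-plane that avoids the other singularities and approaches $z$ on a segment. Terms based at other points of the half-plane stay bounded.

Since $\kappa_\theta=(y-z)^{-p}(y-\bar z)^{-p}$, a term based at $(z,p)$ equals
$$\mathrm i^{\alpha_2}(p)_l\,(y-z)^{-l}\{-\log(y-z)\}^{\alpha_3}\kappa_\theta(y)\,(1+o(1)),\qquad l=\alpha_1+\alpha_2.$$
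Among these terms, select the lexicographically largest $(p+l,\alpha_3)$ with a nonzero coefficient. Distinct bases with the same $z$ have values of $p$ that are incongruent modulo one. So at most two terms are selected, with $\alpha_2=0$ and $\alpha_2=1$. Their leading parts differ by the factor $\mathrm i$, and real coefficients cannot cancel them. The sum is thus unbounded, a contradiction.

**Step 2 - Matching jets.** For bounded $\varphi$ on $[0,1]$, the function $U_\varphi(\theta)=\int_0^1\varphi\kappa_\theta\,dy$ solves (5). Using (5) repeatedly, each derivative of a solution at a point is a fixed combination of derivatives with $\alpha_2\le1$. By analyticity, the independence in Step 1 also holds on $[0,1]$. Hence a single $U_\varphi$ can match arbitrary local solutions at all the bases to any prescribed finite order.

**Step 3 - From jets to an inequality.** Let $\mathcal A$ be the ring of real analytic germs in the variables $(z_i,\bar p_i)_{i\le N}$ at their limit. It is a Noetherian local ring, with maximal ideal $\mathfrak m$. Let $\mathcal M\subset\mathcal A^N$ be the submodule generated by the vectors
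$$v_\varphi=\big((\mathcal D_{e_i}U_\varphi)(z_i,\bar p_i)\big)_{i\le N}.$$

Fix $U\in\mathcal S$. Let $v\in\mathcal A^N$ have entries $(\mathcal D_{e_i}U)(\zeta_i,\bar p_i)$ for $i\in\mathcal T$, and zero otherwise. Apply Step 2 to the sheared solution at the base of $\mathcal T$ and to zero at the other bases. This gives $v\in\mathcal M+\mathfrak m^j\mathcal A^N$ for every $j$.

Krull's intersection theorem states that the intersection of these modules is $\mathcal M$. Thus $v=\sum_t a_tv_{\varphi_t}$ for finitely many germs $a_t$. Evaluating at the atoms and using (6),
$$\langle\lambda,U\rangle=\sum_ta_t\int_0^1\varphi_tF_\lambda\,dy=O(\varepsilon).$$
The continuous functionals $\langle\lambda_n,\cdot\rangle/\varepsilon_n$ are therefore pointwise bounded on $\mathcal S$. The uniform boundedness principle completes the proof. ∎

We construct elements of $\mathcal S$ from Vekua's equation
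$$\bar\partial w=A\bar w,\qquad\bar\partial=\tfrac12(\partial_\mu+\mathrm i\partial_s).\tag{9}$$
For $w=s^pu+\mathrm is^{-p}v$ with $u,v$ real, it reads $s^{2p}u_\mu=v_s$ and $s^{2p}u_s=-v_\mu$. This has two consequences:

- The function $u=s^{-p}\operatorname{Re}w$ solves (5).
- The form $s^{-p}\operatorname{Re}(w\,d\zeta)=u\,d\mu-s^{-2p}v\,ds$ is closed, and its primitives solve (5).

**Lemma 2.** *Let $\Pi$ be a nonzero complex polynomial in $\zeta$. The following hold with constants independent of $\Pi$.*

*(a) Equation (9) has a solution $w=\Pi\psi$ with $\|\psi\|_\infty\le2$ and $|\psi(\zeta,p)-1|\lesssim|\zeta-z_0|^{1/2}$.*

*(b) Let $\Phi$ be continuous and put $\Xi=\bar\partial\Phi-A\bar\Phi$. Suppose that $\|\Phi\|_\infty$ and $\|\Xi\|_\infty$ are finite and that $\Xi$ vanishes near the zeros of $\Pi$. Then there is $U\in\mathcal S$ with*
$$\|U\|_1\lesssim\|\Phi\|_1+\|\Pi\|_\infty\|\Xi/\Pi\|_1$$
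*such that $U-s^{-p}\operatorname{Re}\Phi$ vanishes at each zero of $\Pi$ in $D$ to at least the multiplicity of that zero.*

*Proof.* The Cauchy transform $\mathcal Cu(\zeta)=\pi^{-1}\int_Du(\xi)(\zeta-\xi)^{-1}\,d^2\xi$ satisfies $\bar\partial\mathcal Cu=u$. It has norm at most $2R_0$ on $L^1(D)$ and $L^\infty(D)$, and maps $L^\infty(D)$ boundedly into the $\frac12$-Hölder functions (Vekua, 1962, Chapter I). Since $|\bar\Pi/\Pi|=1$ almost everywhere, the real-linear operator
$$\mathcal K\psi=\mathcal C\big[A(\bar\Pi/\Pi)\bar\psi\big]$$
has norm at most $1/4$ in both series norms.

For (a), solve $\psi=1+\mathcal K\psi-(\mathcal K\psi)(z_0)$ by a Neumann series.

For (b), solve $\psi=\mathcal K\psi-\mathcal C[\Xi/\Pi]$ in the same way. Then $\psi$ is bounded and continuous, and $\|\psi\|_1\lesssim\|\Xi/\Pi\|_1$. The function $w=\Phi+\Pi\psi$ solves (9), and we take $U=s^{-p}\operatorname{Re}w$. Near a zero of $\Pi$, both $U$ and $s^{-p}\operatorname{Re}\Phi$ are smooth solutions of (5), and their difference is $O(|\Pi|)$. ∎

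### B.2 Proof of Proposition 1 and of the Upper Bounds in Theorems 2 and 4(a)

Let $\Pi=\prod_{i\in\mathcal T}(\zeta-\zeta_i)^{e_i+1}$, raising one multiplicity if necessary so that its degree is $m$. Label the indices so that $1\in\mathcal T$.

For $0<\rho\le1$, join two indices of $\mathcal T$ when their nodes are within $5\rho$. Call the connected components *clusters*. Each cluster $S$ has diameter $O(\rho)$. Choose one of its members $(\zeta_S,\bar p_S)$, and let $c(S,e)$ be the sum of its weights at level $e$.

Fix $g$ with $|g|\le1$ and $\mathrm{Lip}(g)\le1$. By (8), for each level $e$ the map $\zeta_i\mapsto g(\theta_i)$ on the nodes of that level extends to a bounded $O(1)$-Lipschitz function $g^e$ on $\mathbb C$.

**Step 1 - Level zero.** Set $\tilde g=g^0(\zeta_S)$ on the $\rho$-neighborhood of each cluster $S$. These neighborhoods have diameter $O(\rho)$ and are at least $3\rho$ apart. So $\tilde g$ extends to a bounded $O(1)$-Lipschitz function on $\mathbb C$.

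Apply Lemma 2(b) to $\Phi=s^p\tilde g$, for which $\Xi=s^p\bar\partial\tilde g$. Since $m\ge3$,
$$\|\Xi/\Pi\|_1\lesssim\sum_i\int_{|\zeta-\zeta_i|\ge\rho}|\zeta-\zeta_i|^{-m}\,d^2\zeta\lesssim\rho^{2-m}.$$
The resulting $U$ equals $g(\theta_i)+O(\rho)$ at the nodes of level zero, and $\mathcal D_{e_i}U=0$ at the other nodes. Lemma 1 gives
$$\Big|\sum_{i\in\mathcal T:\,e_i=0}c_ig(\theta_i)\Big|\lesssim\rho+\varepsilon\rho^{2-m}.\tag{10}$$

**Step 2 - Higher levels.** Fix a cluster $S$ and $1\le e\le L$. Lemma 2(a) provides a solution $E=(-\mathrm i)^e(\zeta-\zeta_S)^e\psi$. The function $U^E=s^{-p}\operatorname{Re}E$ has bounded norm in $\mathcal S$. Put
$$\tau_{e'}=(\mathcal D_{e'}U^E)(\zeta_S,\bar p_S).$$
These numbers are bounded. Since $E(\zeta_S+\mathrm it)=t^e\psi$ and $\psi(\zeta_S,\bar p_S)\to1$, we have $\tau_{e'}=0$ for $e'<e$ and $|\tau_e|\gtrsim1$.

Let $\chi$ be a real $\rho^{-1}$-Lipschitz cutoff, equal to one within distance $\rho$ of $S$ and to zero beyond distance $2\rho$. Apply Lemma 2(b) to $\Phi=\chi E$. Here $\Xi=E\bar\partial\chi$ has bounded norm $\|\Xi\|_\infty$ and is supported on a set of area $O(\rho^2)$. On that set,
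$$|\Pi|\gtrsim\rho^{m-1}(\rho+|\zeta_S-\zeta_1|).$$
By (8), the resulting $U$ satisfies
$$\langle\lambda,U\rangle=\sum_{e'\ge e}\tau_{e'}c(S,e')+O(\rho).$$
Lemma 1 and downward induction on $e$ yield
$$|c(S,e)|\lesssim\rho+\frac{\varepsilon\rho^{3-m}}{\rho+|\zeta_S-\zeta_1|},\qquad e\ge1.\tag{11}$$

**Step 3 - Choice of scale.** On the atoms of one cluster and one level, $g$ varies by $O(\rho)$. Thus (10) and (11) give $\|\lambda_{\mathcal T}\|\lesssim\rho+\varepsilon\rho^{2-m}$. Taking $\rho=\varepsilon^{1/(m-1)}$ proves Proposition 1.

In (7), every tower has at most $2K$ members, and one of them has level zero. Hence $m(\mathcal T)\le1+(L+1)(2K-1)$. Summing Proposition 1 over the towers contradicts (7) for $r=(L+1)(2K-1)$. This proves Theorem 4(a). The case $L=0$ is the upper bound in Theorem 2. ∎

### B.3 Proof of the Upper Bound in Theorem 3

Assume (7) with $L=1$ and $r=4K-4$, and put $\rho=\varepsilon^{1/r}$. We show that $\|\lambda\|\lesssim\rho$, which is a contradiction.

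Proposition 1 handles every tower with $m(\mathcal T)\le4K-3$. If a tower has $N_0\ge1$ members of level zero, then $m(\mathcal T)=2|\mathcal T|-N_0$. The only remaining case is therefore a single tower with $2K$ members and $N_0\le2$.

**Step 1 - Reduction to two opposite weights.** Lemma 1 with $U=1$ shows that the level-zero weights sum to $O(\varepsilon)$. If they have the same sign, each is $O(\varepsilon)$ and can be removed. The remaining atoms have a common limit, so Proposition 1 applies to them with $m=4K-3$.

We may thus assume that the level-zero indices are $1$ and $2$, with $c_1c_2<0$. There are $M=2K-2$ indices of level one, and $K-1$ of their weights have each sign. Note that $r=2M$. Put $\ell=|\zeta_2-\zeta_1|>0$.

**Step 2 - Excluding Gaussian quadrature.** We claim that
$$|c_2|\ell\lesssim\varepsilon\ell^{1-2M}.\tag{12}$$
Use the coordinate $t=(\zeta-\zeta_1)/(\zeta_2-\zeta_1)$, and let $t_i$ be the level-one nodes. We may assume that $(\zeta_2-\zeta_1)/\ell\to\omega$.

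Let $R$ be a nonzero polynomial of degree at most $2M-1$, with coefficients bounded in $n$. Lemma 2(a) gives a solution $w=R(t)\psi$. Define
$$U(\zeta,p)=\int_{\zeta_1}^{\zeta}s^{-p}\operatorname{Re}(w\,d\zeta).$$
Then $U\in\mathcal S$, $\|U\|_1\lesssim\ell^{1-2M}$ and $U(\zeta_1,\cdot)=0$. With $s_0=\operatorname{Im}z_0$, we also have
$$U(\zeta_2,\bar p_2)=\ell s_0^{-p_0}\Big\{\operatorname{Re}\Big(\omega\int_0^1R\,dt\Big)+o(1)\Big\},\qquad \mathcal D_1U=\frac{s^{-p-1}}{2p}\operatorname{Im}(R\psi).$$
By Lemma 1, it suffices to find $R$ with $|\langle\lambda,U\rangle|\gtrsim|c_2|\ell$.

Let $P_n$ be $\prod_i(t-t_i)$, normalized in $L^2[0,1]$. Along a subsequence, $P_n\to P\ne0$. There are two cases.

Suppose that $\int_0^1t^jP\,dt\ne0$ for some $j<M$. Take $R=\alpha t^jP_n$, where $|\alpha|=1$ and $\alpha\omega\int_0^1t^jP\,dt>0$. All level-one terms of $\langle\lambda,U\rangle$ vanish, and the remaining term has order $|c_2|\ell$.

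Otherwise, $P$ is a multiple of the Legendre polynomial of degree $M$ on $[0,1]$. The $t_i$ then converge to the distinct Gauss nodes. The integral of each Lagrange basis polynomial converges to a positive Gauss weight.

In this case, choose $\alpha$ with $\operatorname{Re}(\alpha\omega)>0$ and $\operatorname{Im}\alpha\ne0$. Both signs occur at level one, so there is an index $i$ for which $c_i\operatorname{Im}\alpha$ has the sign of $c_2$. Take $R$ to be $\alpha$ times the Lagrange basis polynomial of $t_i$. Exactly two terms of $\langle\lambda,U\rangle$ survive, and they have the same sign. One has order $|c_2|\ell$. This proves (12).

**Step 3 - Conclusion.** By (12) and boundedness of the weights,
$$|c_2|\ell\lesssim\min\{\ell,\varepsilon\ell^{1-2M}\}\le\rho.$$
Together with $|c_1+c_2|\lesssim\varepsilon$ and (8), this shows that level zero contributes $O(\rho)$ against any bounded Lipschitz function.

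The polynomial $U=p(2p+1)\mu^2-ps^2$ solves (5) and has $\mathcal D_1U=1$. Lemma 1 therefore gives $|\sum_{e_i=1}c_i|\lesssim\rho$. Finally,
$$\sum_{e_i=1}c_ig(\theta_i)=g^1(\zeta_1)\sum_{e_i=1}c_i+\sum_S\{g^1(\zeta_S)-g^1(\zeta_1)\}c(S,1)+O(\rho).$$
Apply (11) with $m=2M+2$. The factor in braces is $O(|\zeta_S-\zeta_1|)$, so the right side is $O(\rho+\varepsilon\rho^{1-2M})=O(\rho)$. Hence $\|\lambda\|\lesssim\rho$. ∎

## C Proofs of the Lower Bounds

Fix $s_0\in(s_-,s_+)$ and put $Q=y^2+s_0^2$.

**Lemma 3.** *For small $\rho>0$, let $F_+$ and $F_-$ be nonnegative combinations, with bounded coefficients, of at most $K$ Student densities each. Suppose that their locations tend to $0$, their scales tend to $s_0$, and their degrees of freedom lie in $I$. Assume that for some $p>1/2$,*
$$|F_+-F_-|\lesssim\rho^rQ^{-p},\qquad F_-\gtrsim Q^{-p}.$$
*Assume also that an atom of $F_+$ with coefficient bounded below is at distance $\gtrsim\rho$ from all atoms of $F_-$. Then $\mathcal R_n\gtrsim n^{-1/(2r)}$.*

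*Proof.* We have $F_+/F_-=1+O(\rho^r)$ uniformly, and the same holds for the ratio of their masses. The normalized mixing measures $H_\pm$ therefore satisfy
$$\chi^2(f_{H_+},f_{H_-})\lesssim\rho^{2r},\qquad W_1(H_+,H_-)\gtrsim\rho.$$
Realize each measure by $K$ active experts with $a_i=0$ and a common gating slope $v$, splitting atoms if needed. Take the biases to be the logarithms of the weights.

If $k\ge2K$, we may also add $K$ fixed experts with gating slope zero and choose $v\neq0$ with $\mathbb P(v^\top X>0)\ge1/2$. The two models then agree on $\{v^\top x<0\}$.

In either construction, $\mathcal W(G_+,G_-)\gtrsim\rho$. For $\rho=cn^{-1/(2r)}$ with $c$ small, the two sample laws are at total variation distance at most $1/2$. Le Cam's two-point inequality gives the claim. ∎

### C.1 Proof of the Lower Bounds in Theorems 2, 3 and 4(b)

Suppose that a functional
$$\Lambda(\phi)=\sum_{i=1}^{2K}c_i(-1)^{e_i}\phi^{(e_i)}(t_i),\qquad 0\le e_i<r,$$
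annihilates polynomials of degree less than $r$. Suppose also that $K$ of the $c_i$ have each sign, and that terms with $e_i=0$ are present and have distinct nodes. Since $\Lambda(1)=0$, both signs occur among these terms.

Take $\phi(t)=(Q+\rho t)^{-p}$ with $p=(\nu+1)/2$. Then
$$(-1)^e\phi^{(e)}(t)=(p)_e\,\rho^e(Q+\rho t)^{-p-e}$$
is a positive multiple of a Student density with $\nu+2e$ degrees of freedom. Taylor's theorem gives $|\Lambda(\phi)|\lesssim\rho^rQ^{-p}$. Separating the terms by sign, Lemma 3 applies whenever all $\nu+2e_i$ lie in $I$. It remains to construct $\Lambda$.

**Order $r=2K-1$.** Take
$$\Lambda(\phi)=\sum_{j=0}^{2K-1}(-1)^j\binom{2K-1}{j}\phi(j).$$

**Order $r=4K-4$.** We use the electrostatic construction of Stieltjes (Szegő, 1975, Section 6.8). Let $J(t)=t^3-t$. Maximize
$$\prod_l|J(x_l)|\prod_{l<l'}(x_l-x_{l'})^2$$
over $K-1$ points in $[-1,0]$ and $K-2$ points in $[0,1]$. The maximum is positive, so the points are interior and distinct.

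Put $P=\prod_l(t-x_l)$. Stationarity says that $JP^2/(t-x_l)^2$ has zero derivative at $x_l$. For a polynomial $\phi$, the sum of the residues of $\phi/(JP^2)$ is therefore
$$\Lambda(\phi)=\sum_{t\in\{-1,0,1\}}\frac{\phi(t)}{J'(t)P(t)^2}+\sum_l\frac{\phi'(x_l)}{J(x_l)P'(x_l)^2}.$$
Since $\deg(JP^2)=4K-3$, this vanishes for $\deg\phi\le4K-5$. The $c_i$ are positive at $\pm1$ and at the $K-2$ nodes in $(0,1)$. They are negative at the other $K$ nodes.

**Order $r=4K-3$.** For $x\in[0,1]$, put $w_x(t)=\mathbf 1\{t>x\}-t$. Integration by parts gives
$$\phi(1)-\phi(0)-\phi'(x)=\int_0^1w_x\phi''\,dt.$$
Let $M=2K-3$, and consider the quadratic form $R\mapsto\int_0^1w_xR^2\,dt$ on real polynomials of degree at most $M$. It is positive definite at $x=0$ and negative definite at $x=1$. Choose $x\in(0,1)$ at which its $(K-1)$-th smallest eigenvalue is zero.

A null vector $P$ is orthogonal to all polynomials of degree less than $M$ for the weight $(t-x)w_x(t)$, which is positive almost everywhere. So the null space is one-dimensional, and $P$ has $M$ distinct real zeros $x_l$. Division by $P$ gives numbers $d_l$ such that
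$$\int_0^1w_xR\,dt=\sum_ld_lR(x_l),\qquad\deg R\le2M.$$
By Sylvester's law of inertia, $K-2$ of the $d_l$ are negative and $K-1$ are positive. Hence
$$\Lambda(\phi)=\phi(1)-\phi(0)-\phi'(x)-\sum_ld_l\phi''(x_l)$$
has $K$ coefficients $c_i$ of each sign. It annihilates polynomials of degree at most $2M+2=4K-4$. ∎

### C.2 Proof of Theorem 4(c)

Roots of unity produce short identities among complex shifted powers (García-Marco and Koiran, 2017). We construct an analogue for Student densities. Put
$$M=\lceil K/2\rceil\ge2,\qquad T=\lfloor K/(2+\log K)\rfloor\ge1,\qquad\eta=\rho^M.$$

The zeros of $Q^M+\mathrm i\eta$ are $\pm z_1,\dots,\pm z_M$, where $z_j=\mu_j+\mathrm is_j\to\mathrm is_0$ and $z_j^2=-s_0^2+\rho\omega_j$ with $\omega_j^M=-\mathrm i$. The imaginary part of the logarithmic derivative gives
$$\pi\sum_{j=1}^M\{f(y|\mu_j,s_j,1)-f(y|{-\mu_j},s_j,1)\}=\frac{d}{dy}\arctan(\eta Q^{-M}).\tag{13}$$
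No $\omega_j$ equals any $\bar\omega_{j'}$. So every positive Cauchy atom in (13) is at distance $\gtrsim\rho$ from every negative one.

Uniformly in $y$, the right side of (13) is
$$\sum_{t<T,\ t\text{ odd}}\frac{(-1)^{(t-1)/2}}{t}\,\eta^t\phi_t'(y)+O(\eta^TQ^{-1}),\qquad\phi_t=Q^{-tM}.$$
Each $\phi_t$ is a multiple of a Student density with $2tM-1\in[3,K^2]$ degrees of freedom.

Let $n_t=\lceil T/(2t)\rceil$. The central difference formula with $n_t$ pairs of nodes gives real constants $\gamma_{tu}$, independent of $\rho$, such that
$$\eta^t\phi_t'(y)=\sum_{u=1}^{n_t}\gamma_{tu}\{\phi_t(y+u\eta^t)-\phi_t(y-u\eta^t)\}+O(\eta^{t(2n_t+1)}Q^{-1}).$$
The error is $O(\eta^TQ^{-1})$. Substitute these formulas and move the sums to the left side of (13). The result is a signed combination of Student densities of size $O(\rho^{MT}Q^{-1})$.

Each pair adds at most one atom of each sign, and
$$\sum_{t<T,\ t\text{ odd}}n_t\le T\big(1+\tfrac14\log T\big)\le K/2.$$
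As this sum is an integer, there are at most $M+\lfloor K/2\rfloor=K$ atoms of each sign. The added atoms have $\nu\ge3$, so they stay away from the Cauchy atoms. Lemma 3 applies with $p=1$ and $r=MT$. ∎

## D Additional Results

Consider vector responses $y\in\mathbb R^q$ with Student density proportional to
$$|\Sigma|^{-1/2}\{1+(y-\mu)^\top\Sigma^{-1}(y-\mu)\}^{-(\nu+q)/2}.$$

**Proposition 2.** *The inverse bounds in Theorems 2, 3 and 4(a) hold for every $q$, on compact sets of $(\mu,\Sigma,\nu)$ with $\Sigma$ positive definite and $\nu\in I$. The orders $2K-1$ for $L=0$ and $4K-4$ for $L=1$ cannot be lowered.*

*Proof.* We project onto a line, as Doss et al. (2023) do for Gaussians. For a unit vector $u$, the variable $u^\top Y$ is Student with parameters $(u^\top\mu,(u^\top\Sigma u)^{1/2},\nu)$.

For at most $\binom{2K}2$ parameter differences $(\Delta\mu_j,\Delta\Sigma_j,\Delta\nu_j)$ of unit norm, the quantity
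$$\max_{\|u\|=1}\min_j\big(|u^\top\Delta\mu_j|+|u^\top\Delta\Sigma_ju|+|\Delta\nu_j|\big)$$
is positive, because finitely many proper algebraic sets do not cover $\mathbb R^q$. It is continuous in the differences, so compactness bounds it below.

Some projection is thus uniformly bi-Lipschitz on the atoms of $H$ and $H'$. It reduces $W_1$ by at most a constant factor and does not increase total variation. The scalar inverse bounds now apply.

For sharpness, repeat the constructions of Appendix C.1 with $Q=\|y\|^2+s_0^2$ and $p=(\nu+q)/2$. They give $W_1\gtrsim\rho$ and $V\lesssim\rho^r$. ∎
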